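# A short proof that the efficient L-estimator is not minimax in Kolmogorov neighbourhoods of the normal distribution

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convexity, Kolmogorov neighbourhood, L-estimation, minimax variance, trimmed mean.

*AMS subject classifications:* Primary 62F35, 62G30; secondary 62F12.

## ABSTRACT

Consider the symmetric distributions within Kolmogorov distance $\epsilon$ of the normal. Wiens, Wu and Zhou (1998) showed that the L-estimator of location which is efficient at the least informative of these does not have minimax variance among L-estimators. Their argument is a numerical comparison with a trimmed mean, for $0.029\le\epsilon\le0.481$. We give a short convexity proof, which needs no numerical work and holds for every $\epsilon\in(0,\frac12)$. Separately, we recover the comparison with the trimmed mean throughout $[0.029,0.481]$, using elementary inequalities and a few numerical constants.

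## RÉSUMÉ

Considérons les lois symétriques situées à une distance de Kolmogorov d'au plus $\epsilon$ de la loi normale. Wiens, Wu et Zhou (1998) ont montré que le L-estimateur de position efficace sous la moins informative de ces lois n'est pas de variance minimax parmi les L-estimateurs. Leur argument est une comparaison numérique avec une moyenne tronquée, pour $0.029\le\epsilon\le0.481$. Nous donnons une courte preuve par convexité, sans calcul numérique, valable pour tout $\epsilon\in(0,\frac12)$. Nous retrouvons aussi la comparaison avec la moyenne tronquée sur $[0.029,0.481]$, à l'aide d'inégalités élémentaires et de quelques constantes numériques.

## 1. INTRODUCTION AND SUMMARY

Suppose that $X_{1:n}\le\cdots\le X_{n:n}$ is an ordered sample from $F(x-\theta)$, with $F$ symmetric. We index the weights of an L-estimate of $\theta$ by their distance from the centre, and write

$$T_n=n^{-1}\sum_{i=1}^n m\left(\left|\frac{2i}{n+1}-1\right|\right)X_{i:n},\qquad \int_0^1m(s)\,ds=1.$$

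Let $Q$ be the right-continuous quantile function of $|X|$ under $F$, with $Q(0-)=0$. Under the usual regularity conditions (Serfling 1980), the asymptotic variance of $\sqrt n(T_n-\theta)$ is

$$V(m,Q)=\int_0^1h_Q^2(s)\,ds,\qquad h_Q(s)=\int_{[0,s]}m\,dQ. \tag{1.1}$$

As is customary, $Q$ is not allowed to jump at a discontinuity of $m$.

Put $G=2\Phi-1$. The Kolmogorov neighbourhood $\mathcal K_\epsilon(\Phi)$ consists of the symmetric $F$ with $\sup|F-\Phi|\le\epsilon$, or equivalently with

$$|G(Q(s))-s|\le2\epsilon,\qquad 0\le s<1. \tag{1.2}$$

We call such $Q$ *admissible*, and write $W(m)$ for the supremum of $V(m,Q)$ over them. The upper bound in (1.2) is $Q(s)\le\bar Q(s):=G^{-1}(s+2\epsilon)$, and we set $a=\bar Q(0)>0$. The lower bound imposes nothing when $s\le2\epsilon$.

Let $F_0$ minimize Fisher information in $\mathcal K_\epsilon(\Phi)$. Denote its density, score function, information and quantile function (of $|X|$) by $f_0$, $\psi_0$, $I$ and $Q_0$. The weights efficient at $F_0$ are $m_0=\psi_0'(Q_0)/I$. They are *L-minimax* if they minimize $W$. We prove the following:

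(1) For every $\epsilon\in(0,\frac12)$, $m_0$ is not L-minimax.

(2) For every $\epsilon\in[0.029,0.481]$, the best trimmed mean has a smaller maximum variance than $m_0$.

The background is as follows. Huber (1964) found $F_0$ for small $\epsilon$, and Sacks and Ylvisaker (1972) found it for the remaining values. In the gross-errors neighbourhood of the normal, the analogue of $(m_0,F_0)$ is a saddlepoint (Jaeckel 1971). In $\mathcal K_\epsilon(\Phi)$ it is not, as Sacks and Ylvisaker showed for $\epsilon$ above about $0.07$, and Collins and Wiens (1989) for all $\epsilon$. Wiens (1990) treated other central distributions.

An estimator can be minimax without belonging to a saddlepoint. Wiens, Wu and Zhou (1998) ruled this out for $m_0$ when $\epsilon\in[0.029,0.481]$, by deducing (1) from (2). They computed the variance of $m_0$ at a special distribution and compared it numerically, over that range of $\epsilon$, with the maximum variance of the best trimmed mean.

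Our proof of (1), in Section 2, is direct. It rests on two observations:

(i) Near the centre, the increments of $Q$ can be moved almost freely. Since $V$ is convex in $Q$, the worst case puts them at the ends of a short interval $[0,\delta]$.

(ii) The function $m_0$ is strictly convex on this interval. Weight can therefore be added inside it without raising the maximum variance, and renormalizing then lowers that maximum.

Section 3, which is not needed for (1), proves (2). Some arithmetic remains there, but it involves a fixed list of constants, with no search over $\epsilon$ or over the trimming proportion. We make no claim about (2) outside the stated interval, and we do not identify an L-minimax estimator.

## 2. CONSTRUCTION OF BETTER WEIGHTS

We recall the solution of Huber (1964) and Sacks and Ylvisaker (1972). There are constants $0<a_0\le b_0$ and $\lambda_1,\lambda>0$ such that $\psi_0$ is continuous and equals

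$$\lambda_1\tan\frac{\lambda_1x}2,\qquad x,\qquad\lambda$$

on $[0,a_0)$, $(a_0,b_0)$ and $(b_0,\infty)$ respectively. On $[a_0,b_0]$ we have $F_0=\Phi-\epsilon$ and $f_0=\phi$. Also $a_0=b_0$ exactly when $\epsilon\ge\epsilon_0\approx0.0303$.

Only two consequences are used in this section. First, $m_0$ is bounded and nonnegative, and vanishes where $\bar Q>b_0$. Second, near zero it is a positive multiple of $\sec^2(\lambda_1Q_0/2)$, and so is smooth there, with

$$m_0(0)>0,\qquad m_0'(0)=0,\qquad m_0''(0)>0. \tag{2.1}$$

For small $\delta>0$ define

$$m(s)=m_0(s)+\delta(\delta-s)^+(4s-\delta).$$

The added term is $-\delta^3$ at $0$, is at most $\delta^3$ everywhere, and vanishes for $s\ge\delta$. Its integral is $\delta^4/6$.

**THEOREM 2.1.** *Let $0<\epsilon<\frac12$. For all sufficiently small $\delta$ we have $W(m)\le W(m_0)$. Hence the normalized weights $m/(1+\delta^4/6)$ have maximum variance at most $W(m_0)/(1+\delta^4/6)^2<W(m_0)$, and $m_0$ is not L-minimax.*

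*Proof.* Put $k(t)=(1-t)m^2(t)$. As $\delta\to0$, the values of $m,m',m''$ on $[0,\delta]$ tend uniformly to the three numbers in (2.1). Thus $k'\to-m_0^2(0)<0$ and $k''\to2m_0(0)m_0''(0)>0$. Take $\delta<2\epsilon$ so small that $\bar Q(\delta)\le2a$ and, on $[0,\delta]$,

(a) $m$ and $k$ are positive and convex;

(b) $a^2k+2aAm$ is decreasing whenever $0\le A\le b_0\sup m$.

Given an admissible $Q$, set

$$j=\min\{Q(\delta),a\},\qquad t_*=\min\big(\delta,\ \inf\{s\mid Q(s)>j\}\big),\qquad Q^t=j\,1_{[t,1)}+(Q-j)^+.$$

Since $\min(Q,j)$ increases to $j$ on $[0,t_*]$, the function $Q$ is a mixture of the $Q^t$ with $0\le t\le t_*$. By convexity of (1.1),

$$V(m,Q)\le\max_{0\le t\le t_*}V(m,Q^t).$$

Let $h$ be the function in (1.1) belonging to $(Q-j)^+$. It vanishes on $[0,t_*)$, so for $t\le t_*$,

$$V(m,Q^t)=j^2k(t)+2jAm(t)+\int_0^1h^2,\qquad A=\int_0^1h\in[0,\,b_0\sup m]. \tag{2.2}$$

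Note that $Q^0=\max(Q,j)$ is admissible, because $j\le a$.

Suppose that $Q(\delta)\le a$. Then $t_*=\delta$, and $Q^\delta=Q\,1_{[\delta,1)}$ is also admissible, because $\delta<2\epsilon$. By (a), (2.2) is largest at $t=0$ or $t=\delta$. For either value, $dQ^t$ puts no mass in $(0,\delta)$, and $m\le m_0$ outside that interval. Hence $V(m,Q)\le V(m,Q^t)\le V(m_0,Q^t)\le W(m_0)$.

Suppose instead that $Q(\delta)>a$. Then $j=a$, and by (b), (2.2) is largest at $t=0$. The measure $dQ^0$ has mass $a$ at $0$, and mass at most $\bar Q(\delta)-a\le a$ in $(0,\delta]$. So for every $s$,

$$\int_{[0,s]}(m-m_0)\,dQ^0\le-a\delta^3+a\delta^3=0.$$

Hence $V(m,Q)\le V(m,Q^0)\le V(m_0,Q^0)\le W(m_0)$. □

## 3. COMPARISON WITH THE TRIMMED MEAN

For $b>a$ put $q=G(b)-2\epsilon$. The mean trimmed by $(1-q)/2$ at each end has $h_Q\le\min(\bar Q,b)/q$, with equality if $Q=\bar Q$ on $[0,q]$. Its maximum variance is therefore

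$$V_1(b)=\frac{2\int_a^bx^2\phi(x)\,dx+(1-q)b^2}{q^2}=\frac{q+2a\phi(a)-2b\phi(b)+(1-q)b^2}{q^2}. \tag{3.1}$$

This formula and its derivation are due to Wiens, Wu and Zhou (1998). With the information bound it gives $1/I\le\inf_mW(m)\le\inf_bV_1(b)$. The outer members differ by less than 8% in each row of their Table 1, which is the sense in which the trimmed mean is nearly minimax.

To bound $W(m_0)$ from below we shrink the central part of $F_0$ towards zero. Varying $F_0$ only within $(-a_0,a_0)$ is an idea of Collins and Wiens (1989), and opening a gap just below $a_0$ is one of Wiens, Wu and Zhou. Define

$$p=G(a_0)-2\epsilon,\qquad B=2\int_{a_0}^\infty\psi_0^2f_0,\qquad \kappa=\max\left\{1-(1-2\epsilon)^{10/3},\ \min\left(1,\frac{4\epsilon}{G(a_0)}\right)\right\}.$$

Since $F_0-\Phi$ has a minimum at $a_0$, we have $\psi_0(a_0)\le a_0$. By convexity, $\psi_0(x)\le x$ on $[0,a_0]$.

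**LEMMA 3.1.** *For $0<\epsilon<\frac12$ we have $W(m_0)\ge(1-\kappa^2)/I+\kappa^2/B$.*

*Proof.* Put $c=1-\kappa$, $Q_*=Q_01_{[p,1)}$ and $Q=cQ_0+\kappa Q_*$. Then $Q$ is admissible if

$$2F_0(x)-1-2\epsilon\le G(cx),\qquad0\le x\le a_0. \tag{3.2}$$

On this interval $f_0/\phi$ increases, so $2F_0-1\le\{1-2\epsilon/G(a_0)\}G$.

If $c=\{1-4\epsilon/G(a_0)\}^+$, the left side of (3.2) is at most $cG(x)\le G(cx)$. If $c=(1-2\epsilon)^{10/3}$, it is at most $2c^{0.3}\Phi(x)-1\le G(cx)$. The last step holds because $x^{-0.3}\Phi(x)$ decreases: the function $0.3\Phi(x)-x\phi(x)$ is positive even at its minimum on $[0,\infty)$, where $x^2=0.7$. This proves (3.2).

By moving the jump of $Q$ slightly to the left of $p$ and passing to the limit, we may compute (1.1) with $m_0(p)$ read as $m_0(p-)$. In $L^2(0,1)$ we have $h_{Q_0}=\psi_0(Q_0)/I$, and Fubini's theorem gives

$$\langle h_{Q_*},h_{Q_0}\rangle=\frac2{I^2}\int(\psi_0'f_0)(Q_0)\,dQ_*=\frac2{I^2}\int(\psi_0'f_0)(Q_0)\,dQ_0=\frac1I.$$

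The middle equality holds because $\psi_0'f_0$ is constant on $[0,a_0)$. Since $h_{Q_*}$ vanishes on $[0,p)$, the Cauchy–Schwarz inequality on $[p,1)$ yields $\|h_{Q_*}\|^2\ge1/B$. Now expand $V(m_0,Q)=\|ch_{Q_0}+\kappa h_{Q_*}\|^2$. □

When $\epsilon\ge\epsilon_0$, write

$$b=a_0,\quad w=b\phi(b),\quad\gamma=\frac{\lambda_1b}2,\quad\tau=\gamma\tan\gamma,\quad y=\frac{\tan\gamma}\gamma,\quad R=\frac{1+y+\tau y}2.$$

Then $\lambda=2\tau/b\le b$. The density $f_0(x)$ is $\phi(b)\cos^2(\gamma x/b)/\cos^2\gamma$ on $[0,b]$ and $\phi(b)e^{-\lambda(x-b)}$ beyond. Integration gives

$$p=2Rw,\qquad1-p=\frac w\tau=\frac{\cos^2\gamma}{1+\tau},\qquad I=(\lambda_1^2+\lambda^2)w,\qquad B=\frac{4\tau w}{b^2}. \tag{3.3}$$

The inequality $\gamma\cot\gamma\le1-\gamma^2/3$ says that $y\ge1+\tau/3$, whence

$$\frac IB=\tau+\frac1y\le1+\frac{2\tau}3+\frac{\tau^2}6\le R. \tag{3.4}$$

**THEOREM 3.2.** *If $0.029\le\epsilon\le0.481$, then $\inf_bV_1(b)<W(m_0)$.*

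*Proof.* First let $\epsilon\ge0.095$, so that $\kappa>\frac12$, and trim at $b=a_0$. With $E(t)=e^{b^2(1-t^2)/2}$ we have $R=\int_{a/b}^1E(t)\,dt$. Put $Y=\int_{a/b}^1t^2E(t)\,dt$. From (3.1), (3.3), (3.4) and Lemma 3.1,

$$BV_1(b)=\frac{1+2\tau Y}{R^2},\qquad BW(m_0)\ge\frac{1-\kappa^2}R+\kappa^2.$$

It thus suffices that $Y<\omega(1+\kappa^2)+\omega\kappa^2(R-1)$, where $\omega=(R-1)/(2\tau)$. By (3.4), $\omega\ge\frac13+(R-1)/(24\omega)$. Substituting this in the first term and using the arithmetic–geometric mean inequality, we are left to prove

$$Y<\frac{1+\kappa^2}3+(R-1)\,\kappa\sqrt{\frac{1+\kappa^2}6}. \tag{3.5}$$

*Case 1: $\epsilon\ge0.095$ and $\kappa<1$.* Here $\kappa\ge4\epsilon/G(b)$, so $\int_0^1E=RG(b)/p\le2R/(2-\kappa)$. Also

$$\int_0^1\left(t^2-\frac16\right)E\,dt=\sum_{i\ge0}\frac{b^{2i}}{(2i+1)!!}\left(\frac1{2i+3}-\frac16\right)\le\frac16+\frac{b^2}{90}-\frac{b^4}{630}<\frac7{36}.$$

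Hence $Y<\frac7{36}+R/\{3(2-\kappa)\}$. To obtain (3.5), compare the values at $R=1$ and the slopes in $R$. For $\frac12\le\kappa\le1$ these comparisons follow from

$$\frac1{2-\kappa}\le\frac{1+2\kappa}3\le\kappa^2+\frac5{12},\qquad\frac1{3(2-\kappa)}\le\frac{4\kappa}9<\kappa\sqrt{\frac5{24}}.$$

*Case 2: $\epsilon\ge0.095$ and $\kappa=1$.* Now $4\epsilon\ge G(b)$, so $p<\frac12$. Since $\cos^2\gamma\ge1-\tau$, (3.3) gives $w\ge p(1-p)/(2-p)$, which is concave in $p$. If $b$ exceeded $2.91$, then $p>G(2.91)-0.962>0.0343$, and so $w>0.01685>2.91\phi(2.91)>w$. Therefore $b\le2.91$. With $r=2.08/2.91$,

$$\begin{aligned}Y-r^2R&\le\int_r^1(t^2-r^2)e^{2.91^2(1-t^2)/2}\,dt\\&=\frac{(1-2.08^2)\{\Phi(2.91)-\Phi(2.08)\}+2.08\phi(2.08)-2.91\phi(2.91)}{2.91^3\phi(2.91)}<0.1556.\end{aligned}$$

Thus $Y<0.1556+0.511R<\frac23+(R-1)/\sqrt3$, which is (3.5).

*Case 3: $\epsilon=0.029+u$ with $0\le u\le0.066$.* We trim at $1.5$, and claim that

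$$V_1(1.5)\le1.391e^{9.9u},\qquad\frac1I\ge J(u):=1.366e^{9.04u},\qquad\frac1B\ge2.168+17.4u. \tag{3.6}$$

Granting this, concavity and a check at the two endpoints give $1/B\ge J+0.8$ and $\kappa\ge0.18+4.9u$. The Taylor coefficients of $1.391e^{9.9u}-J(u)$ are positive, so the second inequality below follows from its validity at $u=0.066$:

$$\begin{aligned}V_1(1.5)-J&\le1.391e^{9.9u}-J\le0.025+1.43u+18u^2\\&<0.8(0.18+4.9u)^2\le W(m_0)-J.\end{aligned}$$

The last step is Lemma 3.1. It remains to verify (3.6).

Since $a\phi(a)\le\epsilon$, (3.1) gives $V_1(1.5)\le(0.77847+4.5\epsilon)/(0.86638-2\epsilon)^2$. This bound is below $1.391$ at $u=0$. Its logarithmic derivative is convex, and is below $9.9$ at both endpoints. This proves the first part of (3.6).

For the second we use Huber's inequality $I(F)\ge\int H\,dF$, where $I(F)$ is the Fisher information of $F$ and $H=2\psi_0'-\psi_0^2$. It follows from $\int(f'/f+\psi_0)^2f\ge0$, and is an equality at $F_0$. On $[0,\infty)$ the function $H$ decreases from $\lambda_1^2$ to $-\lambda^2$, and varies only on $[a_0,b_0]$, where $F_0=\Phi-\epsilon$. Integration by parts gives

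$$I(F)\ge I-2(\lambda_1^2+\lambda^2)(\epsilon'-\epsilon),\qquad F\in\mathcal K_{\epsilon'}(\Phi).$$

So $I$ is a convex function of $\epsilon$, with slope $I'=-2(\lambda_1^2+\lambda^2)$. At $\epsilon=0.029$ the constants of $F_0$ are, to four decimals, $a_0=1.3358$, $b_0=1.3650$ and $I=0.7319$, so that $1/I>1.366$. We must still show that $-I'/I\ge9.04$, and bound $1/B$.

Let $\epsilon\ge\epsilon_0$. By (3.3), (3.4) and $\tau^2/3\ge\tau/2-3/16$,

$$\frac1w=\frac1\tau+2R\ge\frac1\tau+2+\frac{4\tau}3+\frac{\tau^2}3\ge\frac{29}{16}+2\sqrt{\frac{11}6}>4.52.$$

Thus $-I'/I=2/w>9.04$. Moreover $1/w\ge(1+\tau)^2/\tau\ge3/\sqrt\tau\ge3\sqrt2/b$, so $\phi(b)<\phi(1)$ and $b>1$. Since $w<1/4.52<1.31\phi(1.31)$, in fact $b>1.31$. By (3.3), $1/B=\{\Phi(-b)+\epsilon\}/\{2\phi^2(b)\}$. This increases in $b\ge1$, because $\Phi(-b)>b\phi(b)/(1+b^2)$, and its value at $1.31$ exceeds $2.168+17.4u$.

Finally let $\epsilon<\epsilon_0$, so that $u<0.0014$. At $\epsilon_0$ we have $\lambda_1>1.23$ and $\lambda>1.349$, so convexity gives $-I'>6.66>9.04I$. The constants satisfy

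$$\epsilon=\frac{\phi(b_0)}{b_0}-\Phi(-b_0)=\int_0^{a_0}(\phi-f_0).$$

The middle member decreases in $b_0$. The last increases in $a_0$, since raising $a_0$ lowers $\lambda_1$ and hence lowers $f_0(x)/\phi(x)=\exp\int_x^{a_0}\{\psi_0(t)-t\}\,dt$. So $a_0$ rises and $b_0$ falls as $\epsilon$ grows, and $B=2a_0\phi(a_0)+G(b_0)-G(a_0)$ falls. Its value at $0.029$ is less than $0.45$, and so $1/B>2.2>2.168+17.4u$. □
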